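# ON INVARIANCE PRINCIPLES WITH ONE BROWNIAN MOTION FOR A FAMILY OF LEAST SQUARES DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the scalar noise in a least squares problem can be replaced by the increments of a single Brownian motion for a whole family of designs. For non-Gaussian i.i.d. noise with finite variance, a weak invariance principle of this kind holds if and only if the weight sequences of the family can be approximated by subspaces whose dimension is an arbitrarily small fraction of the sample size. For the designs $x_k=k\alpha \bmod 1$, $\alpha\in A$, this means that $A$ is Lebesgue null. If the noise has all moments and $A$ is Borel, an almost sure error $O(n^{1/2-\varpi})$ for all smooth weights is possible for some $\varpi>0$ if and only if $A$ has packing dimension less than one. We find the optimal exponent when $A$ is a Borel subgroup whose Hausdorff and packing dimensions both equal $s$, and the noise is a bounded variable plus an independent nondegenerate Gaussian one. For skewed noise of this type the exponent is $s/2$ if $s\ge 1/2$, and $s/(4-4s)$ otherwise.

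**Key words:** identification, experimental design, invariance principle, coupling, packing dimension.

## 1. Introduction

Suppose that a model $f(x,q)$ is fitted by least squares to observations taken at design points $x_k$ and disturbed by i.i.d. errors $\varepsilon_k$. The fluctuations of the estimator are governed by

$$\sum_{k\le n}h(x_k)\varepsilon_k, \tag{1.1}$$

where $h$ is the gradient of $f$ in the parameter. Yin and Fitzpatrick (1992) studied Brownian approximations of (1.1). After their Theorem 4.2 they remark that, the noise being scalar, the approximating process is roughly a one-dimensional Brownian motion times a deterministic vector.

With a fixed vector this cannot hold for two or more parameters, because the limiting covariance is nonsingular. The remark has a natural meaning if the vector moves with the design, so that (1.1) is replaced by

$$\sum_{k\le n}h(x_k)\,\bigl(w(k)-w(k-1)\bigr)$$

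for a scalar Brownian motion $w$. Now $w$ appears to belong to the noise alone, and one expects it to be the same whichever experiment is performed. *For which families of designs can the same $w$ be used, and with what error?* Two examples will guide us.

EXAMPLE 1. A periodic response, such as that of a periodically forced beam, is sampled at equal intervals. The design is $x_k=k\alpha \bmod 1$, where $\alpha$ is the ratio of the sampling interval to the period. The experimenter may choose $\alpha$ from a set $A$.

EXAMPLE 2. A sensor follows an orbit $x_k=T^kx_0$ of an ergodic map, and its starting point is left open.

For non-Gaussian noise with finite variance, we characterize the families for which one $w$ gives an error $o(\sqrt n)$ in probability. The condition does not involve the law of the noise. In Example 1 it says that $A$ is Lebesgue null. In Example 2 it holds for a full-measure set of starting points exactly when $T$ has singular spectrum.

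We then study almost sure rates in Example 1, for smooth $h$ and noise with all moments. If $A$ has packing dimension $s$, every exponent above $s/2$ is attainable. If $A$ is Borel and $s=1$, no exponent below $1/2$ is attainable. For Borel subgroups whose Hausdorff dimension is also $s$, no exponent below

$$\rho_\ell(s)=\frac{\bigl(1-(\ell-2)(1-s)\bigr)_+}{2\max\{1,(\ell-1)(1-s)\}} \tag{1.2}$$

is attainable, where $\ell\ge3$ is the order of the first nonzero cumulant beyond the variance. This bound is sharp when the noise is a bounded variable plus an independent nondegenerate Gaussian one.

Strong approximation goes back to Strassen (1964) and Komlós, Major and Tusnády (1975, 1976). Vector versions include Einmahl (1989), Mies and Steland (2023), and the dimension-free theorem of Fang, Su, Wang and Wang (2026). In these the coupling is built for prescribed summands. Rio (1993) and Grama and Nussbaum (2002) obtain one coupling for a class of regular sets or smooth functions on a fixed grid. These works give sufficient conditions. We know of no earlier characterization of the families of weights that admit a common coupling, and of no earlier rate in terms of the dimension of a frequency set.

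Our constructions push the coupling error into directions that the designs do not see, as noise shaping does in quantization (Daubechies and DeVore, 2003). Lemma 3.1 is a directional version of the martingale embedding method of Eldan, Mikulincer and Zhai (2020). Lemma 4.2 builds on the interpolation of Otto and Villani (2000), its use by Bonis (2020), and the higher-order Stein kernels of Fathi (2021).

Section 2 reduces the problem for estimators to one for weighted sums. Section 3 treats the weak principle and Section 4 the strong one. We write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(\mathbf P)$ norm. The positive constants $K$ and $c$ may change from line to line. Projections are orthogonal, and "w.p.1" means with probability one.

## 2. The least squares problem

Let $X$ be a compact subset of a Euclidean space. Let $Q_{ad}$ be a compact subset of an open set $Q\subset\mathbb R^r$. For a design $x=(x_k)$ in $X$ and a real sequence $z$, let $q_n(z)$ be a measurably chosen minimizer over $Q_{ad}$ of

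$$J_n(q;z)=\frac1n\sum_{k\le n}\bigl(g(x_k)+z_k-f(x_k,q)\bigr)^2 .$$

The model $f$ is evaluated exactly, but it need not reproduce $g$. We use the following assumptions.

**(A1)** The $\varepsilon_k$ are i.i.d. and not Gaussian, with mean zero and variance one.

**(A2)** The function $g$ is continuous. The function $f$ and its first two derivatives in $q$ are continuous on $X\times Q$.

**(A3)** The empirical measures of the design converge weakly to a probability measure $\mu$.

**(A4)** The function $\int(g-f(\cdot,q))^2d\mu$ has a unique minimizer $q^*$ over $Q_{ad}$. It is interior, and the Hessian $\mathcal T$ at $q^*$ is positive definite.

A *coupling* is a joint law of $(\varepsilon_k)$ and an i.i.d. standard normal sequence $(\gamma_k)$. We may regard the $\gamma_k$ as the increments of a Brownian motion $w$. Put

$$d_k=\varepsilon_k-\gamma_k,\qquad \Delta_n(h,x)=\sum_{k\le n}h(x_k)d_k .$$

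**Lemma 2.1.** *Assume (A2)–(A4). Suppose that $z$ satisfies*

$$\sup_n\frac1n\sum_{k\le n}|z_k|<\infty,\qquad \frac1n\sum_{k\le n}h(x_k)z_k\to0\quad\text{for all }h\in C(X), \tag{2.1}$$

*and that $\tilde z$ does too. Then $q_n(z)\to q^*$, and*

$$n\bigl(q_n(z)-q_n(\tilde z)\bigr)=\bigl(2\mathcal T^{-1}+o(1)\bigr)\sum_{k\le n}\nabla_qf\bigl(x_k,q_n(\tilde z)\bigr)(z_k-\tilde z_k). \tag{2.2}$$

*Proof.* The limits in (2.1) and (A3) are uniform on compact subsets of $C(X)$. Hence $J_n(q;z)-n^{-1}\sum z_k^2$ converges to $\int(g-f)^2d\mu$ uniformly on $Q_{ad}$, together with its first two derivatives. Both minimizers therefore tend to $q^*$ and are eventually critical points. It follows that

$$\nabla J_n(q_n(\tilde z);z)=-\frac2n\sum_{k\le n}\nabla_qf(x_k,q_n(\tilde z))(z_k-\tilde z_k).$$

Integrating the Hessian of $J_n(\cdot;z)$ along the segment between the two minimizers gives (2.2). ∎

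By Kolmogorov's strong law and the separability of $C(X)$, both $\varepsilon$ and $\gamma$ satisfy (2.1) w.p.1. Apply the lemma to each of them with $\tilde z=0$. Since $q_n(0)$ is deterministic, a variance computation allows us to replace it by $q^*$ on the right of (2.2). Subtracting, we get

$$\sqrt n\bigl(q_n(\varepsilon)-q_n(\gamma)\bigr)=2\mathcal T^{-1}n^{-1/2}\Delta_n\bigl(\nabla_qf(\cdot,q^*),x\bigr)+o_P(1). \tag{2.3}$$

We say that a coupling *serves* a family $\mathcal X$ of designs if

$$n^{-1/2}\Delta_n(h,x)\to0\ \text{ in probability for all }x\in\mathcal X,\ h\in C(X). \tag{2.4}$$

The squares of these variables are uniformly integrable, so (2.4) is equivalent to convergence in $L^2$. By tightness of the two partial sum processes, it is also equivalent to $\max_{m\le n}|\Delta_m(h,x)|=o_P(\sqrt n)$.

For designs satisfying (A3), a coupling serves $\mathcal X$ exactly when $q_n(\varepsilon)-q_n(\gamma)=o_P(n^{-1/2})$ for every design in $\mathcal X$ and every model satisfying (A2) and (A4). One direction is (2.3). For the other, take $f=qh$, $g=0$ and $Q_{ad}=[-1,1]$, and note that (2.4) is automatic when $\int h^2d\mu=0$.

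## 3. A weak invariance principle

Only (A1) is assumed in this section. We begin with couplings of vectors $\varepsilon,\gamma\in\mathbb R^N$.

By the Skorohod imbedding (Hall and Heyde, 1980, Appendix I), $\varepsilon_1$ has the law of a Brownian motion at a stopping time $\tau$ with $\mathbf E\tau=1$. If $\varepsilon_1$ has all moments, so does $\tau$. Put

$$\pi_t=\mathbf P(\tau\ge t),\qquad \Phi(\lambda)=\int_0^\infty\min(1/\lambda,\,4\pi_t)\,dt .$$

By dominated convergence, $\Phi(\lambda)\to0$ as $\lambda\to\infty$.

**Lemma 3.1.** *Let $W$ be a nonnegative definite $N\times N$ matrix with diagonal entries at most one. There is a coupling such that, whenever $Wa=\lambda a$ with $\lambda>0$,*

$$\|\langle a,d\rangle\|_2\le\Phi(\lambda)^{1/2}|a|. \tag{3.1}$$

*If $\varepsilon_1$ has all moments, then also*

$$\|\langle a,d\rangle\|_p\le K\lambda^{1/p-1/2}|a|,\qquad p\ge2, \tag{3.2}$$

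*where $K$ depends only on $p$ and the law of $\varepsilon_1$.*

*Proof.* Use independent imbeddings $\varepsilon_k=B_k(\tau_k)$. Then $\varepsilon=\int_0^\infty D_t\,dB_t$, where $D_t$ is diagonal with entries $1\{t\le\tau_k\}$. For each of the finitely many values of $D_t$, fix a polar decomposition

$$D_tW^{1/2}=U_tS_t,\qquad U_t\text{ orthogonal},\qquad S_t=(W^{1/2}D_tW^{1/2})^{1/2}.$$

By Lévy's theorem, $\int U_t^{\top}dB_t$ is a Brownian motion. Since $\int\pi_t\,dt=1$, the vector $\gamma=\int_0^\infty\sqrt{\pi_t}\,U_t^{\top}dB_t$ is standard normal.

Let $|a|=1$. Then $\langle a,d\rangle$ is a stochastic integral with quadratic variation $\int V_t\,dt$, where $V_t=|D_ta-\sqrt{\pi_t}U_ta|^2$. We have $D_ta=\lambda^{-1/2}U_tS_ta$. Moreover, $|(S_t-y)a|\le y^{-1}|(S_t^2-y^2)a|$ for $y>0$, because $S_t$ is nonnegative definite. Taking $y=\sqrt{\pi_t\lambda}$ gives the first of the bounds

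$$V_t\le\frac{|W^{1/2}(D_t-\pi_t)a|^2}{\pi_t\lambda},\qquad V_t\le2|D_ta|^2+2\pi_t, \tag{3.3}$$

and the second is immediate.

The vector $W^{1/2}(D_t-\pi_t)a$ is a sum of independent centered terms, and the columns of $W^{1/2}$ have norm at most one. Its mean square is therefore at most $\pi_t$. Thus $\mathbf EV_t\le\min(1/\lambda,4\pi_t)$, which proves (3.1).

Next, $W\succeq\lambda aa^{\top}$ gives $a_k^2\le1/\lambda$, and hence $\sum|a_k|^p\le\lambda^{1-p/2}$. Rosenthal's inequalities, for Hilbert space valued and for nonnegative summands, yield

$$\mathbf E|W^{1/2}(D_t-\pi_t)a|^p+\mathbf E|D_ta|^p\le K\bigl(\pi_t^{p/2}+\pi_t\lambda^{1-p/2}\bigr).$$

Use the first bound in (3.3) if $\pi_t\lambda\ge1$, and the second otherwise. In both cases $\|V_t\|_{p/2}\le K\pi_t^{2/p}\lambda^{2/p-1}$. Since $\int\pi_t^{2/p}dt<\infty$, the Burkholder–Davis–Gundy and Minkowski inequalities give (3.2). ∎

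In the other direction, the error cannot be small on a subspace of proportional dimension.

**Lemma 3.2.** *For every $\eta\in(0,1)$ there is $c>0$ such that $\mathbf E|Pd|^2\ge cn$ for every $n$, every coupling, and every projection $P$ in $\mathbb R^n$ of rank greater than $\eta n$.*

*Proof.* At least $\eta n/2$ indices satisfy $P_{kk}\ge\eta/2$. For such an index, $(P\varepsilon)_k$ is $P_{kk}\varepsilon_k$ plus an independent centered variable of variance at most one, while $(P\gamma)_k$ is Gaussian.

Suppose that $\mathbf E(Pd)_k^2$ could be arbitrarily small. By tightness we would obtain a Gaussian variable of the form $t\varepsilon_1+U$, with $t\ge\eta/2$ and $U$ independent of $\varepsilon_1$. By Cramér's decomposition theorem $\varepsilon_1$ would be Gaussian, contrary to (A1). So these mean squares are bounded below, and we sum over $k$. ∎

Call a family $\mathcal X$ *thin* if for every $\eta>0$ there are subspaces $L_n\subset\mathbb R^n$ with $\dim L_n\le\eta n$ such that

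$$\operatorname{dist}\bigl((h(x_1),\dots,h(x_n)),L_n\bigr)=o(\sqrt n)\qquad\text{for all }x\in\mathcal X,\ h\in C(X). \tag{3.4}$$

No uniformity in $x$ or $h$ is required.

**Theorem 3.3.** *Under (A1), a family of designs is served by some coupling if and only if it is thin.*

*Proof. Necessity.* Fix $\eta$ and take $c$ from Lemma 3.2. Let $C_n$ be the covariance matrix of $(d_1,\dots,d_n)$, and let $L_n$ be spanned by its eigenvectors with eigenvalue less than $c$. The lemma gives $\dim L_n\le\eta n$. For $a=(h(x_k))_{k\le n}$,

$$c\operatorname{dist}(a,L_n)^2\le\langle a,C_na\rangle=\mathbf E\Delta_n(h,x)^2=o(n).$$

*Sufficiency.* We couple the blocks $\{N+1,\dots,2N\}$, $N=2^b$, independently. For $1\le j\le b$, take the subspace $L_{2N}$ belonging to $\eta=16^{-j}/2$. Cut the block into $2^j$ equal intervals, and let $M_j$ be spanned by the restrictions of the vectors of $L_{2N}$ to these intervals. Then $\dim M_j\le8^{-j}N$.

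Let $P_j$ project onto $M_j$. Let $G_j$ be the coordinate projection that keeps the indices with $(P_j)_{kk}\le4^{-j}$. It deletes at most $2^{-j}N$ indices. The matrix

$$W_0=\sum_{j=1}^b2^jG_jP_jG_j$$

has diagonal entries at most one.

Fix $0=\lambda_0<\lambda_1<\cdots\to\infty$ with $\Phi(\lambda_i)\le4^{-i}$ for $i\ge1$. Round each eigenvalue of $W_0$ down to the nearest $\lambda_i$. The resulting matrix satisfies $W\preceq W_0$, and we use the coupling of Lemma 3.1 for $W$.

Fix $x\in\mathcal X$, a function $h$ with $|h|\le1$, and integers $i,j\ge1$. Let $a$ have entries $h(x_k)1\{k\le m\}$ on the block, and put $y=G_jP_ja$. By (3.4), uniformly in $m$,

$$|a-y|\le2\sqrt{2^{-j}N}+o(\sqrt N).$$

Also $yy^{\top}\preceq NG_jP_jG_j\preceq2^{-j}NW_0$. Hence the component of $y$ in the eigenspaces of $W_0$ with eigenvalue less than $\lambda_i$ has squared norm at most $2^{-j}N\lambda_i$.

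To this component and to $a-y$ we apply the trivial bound $\|\langle v,d\rangle\|_2\le2|v|$. To the remaining eigencomponents of $y$ we apply (3.1). This gives

$$N^{-1/2}\|\langle a,d\rangle\|_2\le4\cdot2^{-j/2}+2(2^{-j}\lambda_i)^{1/2}+2^{1-i}+o(1).$$

Let $N$, then $j$, then $i$ tend to infinity. Every initial segment of the block thus contributes $o(\sqrt N)$ in $L^2$, and summing over the blocks proves (2.4). ∎

For the examples we need one Fourier estimate. For a symmetric set $U\subset\mathbb T$, let $\mathcal H_N(U)$ consist of the real vectors of length $N$ whose discrete Fourier transform is supported on the frequencies $l/N\in U$. The projection onto $\mathcal H_N(U)$ is circulant.

Let $a$ be the real or imaginary part of $(e(k\beta))_k$, restricted to an interval of indices. Suppose that $U$ contains all points within distance $t\ge1/N$ of $\pm\beta$. Parseval's identity and the bound for geometric sums give

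$$\operatorname{dist}(a,\mathcal H_N(U))^2\le K/t. \tag{3.5}$$

**Corollary 3.4.** *Under (A1), the designs $x_k=k\alpha$, $\alpha\in A\subset\mathbb T$, are served by one coupling if and only if $A$ is Lebesgue null.*

*Proof.* If $A$ is null, so is $\bigcup_{j\in\mathbb Z}jA$. Enclose this union in a symmetric open set $U$ of measure less than $\eta$. Let $U_n$ be the set of centers of the arcs of length $1/n$ contained in $U$, and put $L_n=\mathcal H_n(U_n)$. Then $\dim L_n\le\eta n$. By (3.5), condition (3.4) holds for trigonometric polynomials, and hence for all continuous $h$.

Conversely, suppose that (3.4) holds, and let $P_n$ project onto $L_n$. The function $n^{-1}|P_n(e(k\alpha))_{k\le n}|^2$ of $\alpha$ has integral at most $\eta$ and tends to one on $A$. By Fatou's lemma, $A$ has outer measure at most $\eta$. ∎

**Corollary 3.5.** *Assume (A1), and let $T$ be an ergodic measure-preserving Borel map of $(X,\mu)$. The orbits of some full-measure set of starting points are served by one coupling if and only if the spectral measure $\nu_h$ of every $h\in L^2(\mu)$ is singular.*

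*Proof.* Suppose that the spectrum is singular, and fix a countable dense subset of $C(X)$. Its spectral measures are carried by one null set. Enclose that set in $U$ and define $L_n$ as in the preceding proof.

Given $h$ in the dense subset and $\theta>0$, choose a real even trigonometric polynomial $\varphi$ such that $\int|1-\varphi|^2d\nu_h<\theta^2$ and $|\varphi|\le\theta$ off a compact subset of $U$. Apply the cyclic Fourier multiplier $\varphi$ to $a=(h(T^kx_0))_{k\le n}$. For large $n$ the result is within $\theta|a|$ of $L_n$. By Birkhoff's theorem, for almost every $x_0$ it is eventually within $\theta\sqrt n$ of $a$. Letting $\theta$ and $\eta$ run through countable sets proves thinness.

Conversely, let $h$ be continuous, and let $\Gamma_n$ be the Toeplitz matrix of $\nu_h$. Integrating the square of (3.4) over $x_0$ gives $\operatorname{tr}((I-P_n)\Gamma_n)=o(n)$. Suppose that $\nu_h$ dominates $c$ times Lebesgue measure on a symmetric set of measure $m$. The Toeplitz matrix of the indicator of that set lies between $0$ and $I$ and has trace $mn$. So $\operatorname{tr}((I-P_n)\Gamma_n)\ge c(m-\eta)n$ for every $\eta$, which forces $m=0$. Finally, the functions with singular spectral measure form a closed subset of $L^2(\mu)$. ∎

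## 4. A strong invariance theorem

We now consider Example 1, assuming (A1) and the following.

**(A5)** The variable $\varepsilon_1$ has moments of all orders.

Let $\kappa_j$ be its cumulants, and let $\ell$ be the least $j\ge3$ with $\kappa_j\ne0$. One of the upper bounds will also use:

**(A6)** The variable $\varepsilon_1$ is the sum of a bounded variable and an independent nondegenerate Gaussian variable.

For nonempty $A\subset\mathbb T$, let $\rho(A)$ be the infimum of the $\rho\ge0$ for which some coupling satisfies, w.p.1,

$$\sum_{k\le n}h(k\alpha)d_k=O(n^\rho)\qquad\text{for all }\alpha\in A\text{ and all }h\in C^\infty(\mathbb T). \tag{4.1}$$

The implied constant may depend on $\alpha$, $h$ and the sample point. We abbreviate $\Delta_n(\beta)=\sum_{k\le n}e(k\beta)d_k$.

The packing dimension $\dim_PA$ is the infimum of the $t$ for which $A$ is a countable union of sets of upper box dimension at most $t$ (Mattila, 1995). We write $\dim_H$ for Hausdorff dimension.

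Under (A6), Lemma 3.1 can be improved. We use the superposition principle in the following form.

**Proposition 4.1** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). *Let $X_\theta$ be a process in $\mathbb R^N$ with $C^1$ paths on a compact interval, such that $\int\mathbf E|\dot X_\theta|^2d\theta<\infty$. Put $v_\theta(X_\theta)=\mathbf E(\dot X_\theta\mid X_\theta)$. There is an absolutely continuous process $\Xi_\theta$ with the same one-time marginals that satisfies $\dot\Xi_\theta=v_\theta(\Xi_\theta)$ for almost every $\theta$.*

**Lemma 4.2.** *Assume (A1) and (A6). Let $\mathbb R^N=H_0\supset\cdots\supset H_J$ be subspaces whose projections $P_i$ have diagonal entries at most $\delta_i$. There is a coupling such that, for all $p\ge2$,*

$$\|\langle a,d\rangle\|_p\le K\delta_i^{(\ell-2)/2}|a|\qquad(a\in H_i\ominus H_{i+1},\ i<J), \tag{4.2}$$

$$\mathbf P(P_Jd\ne0)\le K(N\delta_J^{\ell-1})^{1/2}. \tag{4.3}$$

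*The constants depend only on $p$ and the law of $\varepsilon_1$.*

*Proof. Step 1: a scalar identity.* Split the Gaussian part into two halves. Thus $\varepsilon_k=\zeta_k+\sigma Z_k$ and $\zeta_k=\xi_k+\sigma\tilde Z_k$, where $\xi_k$ is bounded and centered, $Z_k$ and $\tilde Z_k$ are standard normal, and all three are independent.

For a smooth $\varphi$ with bounded derivatives, put $\bar\varphi(y)=\mathbf E\varphi(y+\sigma Z_1+\sigma\tilde Z_1)$. Gaussian integration by parts gives

$$\mathbf E[\varepsilon_1\varphi(\varepsilon_1)-\varphi'(\varepsilon_1)]=\mathbf E[\xi_1\bar\varphi(\xi_1)-(\mathbf E\xi_1^2)\bar\varphi'(\xi_1)].$$

The moments of $\xi_1$ up to order $\ell-1$ are Gaussian moments. So the right side, as a functional of $\bar\varphi$, annihilates polynomials of degree at most $\ell-2$. By Taylor's formula it equals $\int\bar\varphi^{(\ell-1)}(y)m(y)\,dy$ for a bounded, compactly supported function $m$.

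Convolve $m$ with the $N(0,\sigma^2)$ density, divide by the density of $\zeta_1$, and call the result $\chi$. Then $|\chi(y)|\le Ke^{K|y|}$, so $\chi(\zeta_1)$ has all moments, and

$$\mathbf E[\varepsilon_1\varphi(\varepsilon_1)-\varphi'(\varepsilon_1)]=\mathbf E[\chi(\zeta_1)\varphi^{(\ell-1)}(\varepsilon_1)]. \tag{4.4}$$

*Step 2: a vector identity.* Let $P$ be a projection with columns $v_k$ and diagonal entries at most $\delta$. Let $G$ be smooth with bounded derivatives and satisfy $G=G\circ P$. Then the derivative of $G$ in the $k$-th coordinate is $\partial_{v_k}G$. Apply (4.4) in each coordinate, and integrate by parts $\ell-1$ times in $Z$. We obtain

$$\mathbf E[\langle a,\varepsilon\rangle G(\varepsilon)-\partial_aG(\varepsilon)]=\mathbf E[R_aG(\varepsilon)], \tag{4.5}$$

where

$$R_a=\sigma^{1-\ell}\sum_ka_k\chi(\zeta_k):\!\langle v_k,Z\rangle^{\ell-1}\!:$$

and the colons denote a Wick power.

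The $k$-th and $l$-th Wick powers have covariance $(\ell-1)!\,P_{kl}^{\ell-1}$. Furthermore,

$$\sum_l|P_{kl}|^{\ell-1}\le\delta^{\ell-3}\sum_lP_{kl}^2\le\delta^{\ell-2}.$$

Schur's test gives $\mathbf E(R_a^2\mid\zeta)\le K\delta^{\ell-2}\sum a_k^2\chi(\zeta_k)^2$. By Gaussian hypercontractivity and Minkowski's inequality,

$$\|R_a\|_p\le K\delta^{(\ell-2)/2}|a|. \tag{4.6}$$

*Step 3: one level at a time.* Let $\tilde\gamma$ be an independent standard normal vector. Put $\Pi_i=P_i-P_{i+1}$ and $X^{(i)}=P_i\varepsilon+(I-P_i)\tilde\gamma$. The path

$$X_\theta=P_{i+1}\varepsilon+\Pi_i(\varepsilon\cos\theta+\tilde\gamma\sin\theta)+(I-P_i)\tilde\gamma,\qquad0\le\theta\le\pi/2,$$

joins $X^{(i)}$ to $X^{(i+1)}$.

Let $a=\Pi_ia$ and let $F$ be a test function. Apply (4.5) with $P=P_i$ to $F(X_\theta)$, viewed as a function of $\varepsilon$, and integrate by parts in $\tilde\gamma$. This gives

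$$\mathbf E[\langle a,\varepsilon\rangle F]=\cos\theta\,\mathbf E\,\partial_aF+\mathbf E[R_aF],\qquad\mathbf E[\langle a,\tilde\gamma\rangle F]=\sin\theta\,\mathbf E\,\partial_aF .$$

The derivative terms cancel in $\mathbf E[\langle a,\dot X_\theta\rangle F]$. Therefore

$$\langle a,v_\theta(X_\theta)\rangle=-\sin\theta\,\mathbf E(R_a\mid X_\theta).$$

By Proposition 4.1 and (4.6), the laws of $X^{(i)}$ and $X^{(i+1)}$ have a coupling whose difference lies in $H_i\ominus H_{i+1}$ and obeys the bound in (4.2).

*Step 4: the last level.* Let $\phi$ be the density of $P_J\varepsilon$ relative to the standard Gaussian measure on $H_J$. For $a\in H_J$, identity (4.5) says that $\partial_a\log\phi(P_J\varepsilon)=\mathbf E(R_a\mid P_J\varepsilon)$. Sum over an orthonormal basis of $H_J$, whose dimension is at most $N\delta_J$. By (4.6), the relative Fisher information is at most $KN\delta_J^{\ell-1}$.

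The Gaussian logarithmic Sobolev inequality and Pinsker's inequality now bound the total variation distance by $K(N\delta_J^{\ell-1})^{1/2}$. We pass from $X^{(J)}$ to a standard normal vector by a maximal coupling of the $H_J$ component, leaving the rest unchanged.

Finally, glue these couplings together, starting from $X^{(0)}=\varepsilon$. They act on mutually orthogonal subspaces, so (4.2) and (4.3) both hold. ∎

The lower bounds rest on a filter that detects the noise through a given set of frequencies. Let $F\subset\mathbb T$ be nonempty and $n\ge1$. Choose a maximal subset $F_0\subset F$ with mutual distances at least $1/(4n)$, and put

$$\delta=\frac{\#F_0}{n}\le4,\qquad\psi_l=\frac1n\Bigl(1-\frac{|l|}n\Bigr)_+\sum_{\alpha\in F_0}\cos2\pi l\alpha\quad(l\in\mathbb Z).$$

The transform $\hat\psi(\beta)=\sum\psi_le(l\beta)$ is $1/(2n)$ times the sum of the Fejér kernels centered at $\pm\alpha$, $\alpha\in F_0$. Consequently

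$$0\le\hat\psi\le K,\qquad\int\hat\psi=\psi_0=\delta,\qquad\hat\psi\ge c\ \text{ within distance }\tfrac1{4n}\text{ of }F. \tag{4.7}$$

In particular $\sum\psi_l^2\le K\delta$. For an i.i.d. sequence $z$ with the law of $\varepsilon$ or of $\gamma$, Rosenthal's inequality then gives

$$\|(\psi*z)_k\|_p\le K\sqrt\delta. \tag{4.8}$$

For $k>n$, define

$$\theta_j=\delta^{-j/2}\,\bigl|\mathbf E(\psi*\varepsilon)_k^j-\mathbf E(\psi*\gamma)_k^j\bigr| .$$

This quantity does not depend on $k$.

**Lemma 4.3.** *Assume (A1) and (A5). For every coupling, every $j\ge3$, $N\ge4n$ and $D>0$,*

$$\theta_j^2\;\mathbf P\Bigl(\max_{k\le N}\sup_{\beta\in F}|\Delta_k(\beta)|\le D\Bigr)\le K\Bigl(\frac1{N\delta}+\frac{D^2}n\Bigr), \tag{4.9}$$

*where $K$ depends only on $j$ and the law of $\varepsilon_1$.*

*Proof.* Let $\Omega_0$ be the event in (4.9). Put $I=\{k:n<k\le N-n\}$ and $\Lambda(z)=\sum_{k\in I}(\psi*z)_k^j$. The means of $\Lambda(\varepsilon)$ and $\Lambda(\gamma)$ differ by at least $N\delta^{j/2}\theta_j/2$.

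We first bound the variances. For polynomials $\varphi$ of degree at most $j$,

$$\operatorname{Var}\varphi(z_1)\le K\sum_{i=1}^j\mathbf E\,\varphi^{(i)}(z_1)^2,$$

because the right side is a positive definite form on these polynomials modulo constants. The derivative $\partial_l^i\Lambda$ is a constant times $\sum_{k\in I}\psi_{k-l}^i(\psi*z)_k^{j-i}$. By (4.7), convolution with $(\psi_l^i)_l$ has operator norm at most $K\delta^{i-1}$ on square summable sequences. The Efron–Stein inequality and (4.8) give

$$\operatorname{Var}\Lambda(z)\le K\sum_{i=1}^j\delta^{2i-2}N\delta^{j-i}\le KN\delta^{j-1}. \tag{4.10}$$

Next we compare the two statistics on $\Omega_0$. For $k\in I$,

$$(\psi*d)_k=\frac1n\operatorname{Re}\sum_{\alpha\in F_0}e(-k\alpha)y_\alpha(k),\qquad y_\alpha(k)=\frac1n\sum_{i=0}^{n-1}\bigl(\Delta_{k+i}(\alpha)-\Delta_{k+i-n}(\alpha)\bigr).$$

On $\Omega_0$ we have $|y_\alpha(k)|\le2D$ and $|y_\alpha(k+1)-y_\alpha(k)|\le4D/n$.

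The large sieve inequality (Montgomery, 1978) states that, over at most $n$ consecutive integers $k$,

$$\sum_k\Bigl|\sum_{\alpha\in F_0}b_\alpha e(-k\alpha)\Bigr|^2\le5n\sum_{\alpha\in F_0}|b_\alpha|^2 .$$

On such a stretch of $I$, write $y_\alpha(k)$ as its initial value plus its increments, and apply the inequality to each term. By the triangle inequality, the norm of $\psi*d$ on the stretch is at most $6\sqrt{5\delta}\,D$. Hence $\sum_{k\in I}(\psi*d)_k^2\le KN\delta D^2/n$ on $\Omega_0$.

The mean value theorem and the Cauchy–Schwarz inequality now give, on $\Omega_0$,

$$|\Lambda(\varepsilon)-\Lambda(\gamma)|^2\le K\frac{N\delta D^2}n\,R,\qquad R=\sum_{k\in I}\bigl(|(\psi*\varepsilon)_k|+|(\psi*\gamma)_k|\bigr)^{2j-2}.$$

By (4.8), $\mathbf ER\le KN\delta^{j-1}$.

Bound the difference of the two means by the two centered statistics and $|\Lambda(\varepsilon)-\Lambda(\gamma)|$. Square, integrate over $\Omega_0$, and use (4.10). The result is

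$$\mathbf P(\Omega_0)\,N^2\delta^j\theta_j^2\le KN\delta^{j-1}\bigl(1+N\delta D^2/n\bigr),$$

which is (4.9). ∎

**Theorem 4.4.** *Assume (A1) and (A5). Let $A\subset\mathbb T$ be nonempty, let $s=\dim_PA$, and let $\rho_\ell$ be given by (1.2).*

1. *We have $\rho(A)\le s/2$.*
2. *If (A6) holds, then $\rho(A)\le\rho_\ell(s)$.*
3. *If $A$ is Borel and $s=1$, then $\rho(A)=1/2$.*
4. *If $A$ is a Borel subgroup with $\dim_HA=s$, then $\rho(A)\ge\rho_\ell(s)$.*

*Proof of (1) and (2).* Fix $\eta\in(0,1)$. Write $A$ as an increasing union of nonempty sets $A_m$, where $A_m$ can be covered by $K_m2^{i(s+\eta)}$ arcs of length $2^{-i}$ for every $i\ge0$. We again couple the blocks $\{N+1,\dots,2N\}$, $N=2^b$, independently. Finitely many initial blocks may be coupled arbitrarily.

Choose $m(N)\to\infty$ so slowly that $K_{m(N)}\le N^\eta$, and put

$$F=\bigcup_{|j|\le N^\eta}jA_{m(N)} .$$

For $0\le i\le b$, the set $F$ is covered by $3N^{4\eta}2^{is}$ arcs of length $2^{-i}$. Let $U^i$ be its closed $2^{-i}$-neighborhood and put $H_i=\mathcal H_N(U^i)$. The projection $P_i$ onto $H_i$ is circulant, so its diagonal entries equal $\dim H_i/N$. They are at most

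$$\delta_i=12N^{4\eta}2^{-i(1-s)} .$$

Put $H_{b+1}=\{0\}$, $\delta_{b+1}=0$ and $\Pi_i=P_i-P_{i+1}$.

Let $a$ be the real or imaginary part of $(e(k\beta))_k$ on an initial segment of the block, with $\beta\in F$. Then

$$|\Pi_ia|\le K2^{i/2},\qquad0\le i\le b. \tag{4.11}$$

For $i<b$ this follows from (3.5), and for $i=b$ from $|a|^2\le N$.

For (1), apply Lemma 3.1 with $W=(b+1)^{-1}\sum_{i\le b}\delta_i^{-1}\Pi_i$. Since $\delta_i\ge1/N$, the bounds (3.2) and (4.11) give, for $p\ge\max(2,1/\eta)$,

$$\|\langle a,d\rangle\|_p\le KN^{1/p}\sum_{i\le b}2^{i/2}\bigl((b+1)\delta_i\bigr)^{1/2}\le KN^{s/2+4\eta}.$$

For (2), apply Lemma 4.2, taking for $J$ the least index with $N\delta_J^{\ell-1}\le N^{-\eta}$. The events $\{P_Jd\ne0\}$ have probability $O(N^{-\eta/2})$, so w.p.1 they occur for only finitely many blocks. For $i<J$ we have both $2^i\le N$ and $N\delta_i^{\ell-1}>N^{-\eta}$. Hence

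$$2^{\,i\max\{1,(\ell-1)(1-s)\}}\le KN^{1+4\ell\eta}.$$

By (4.2) and (4.11),

$$\|\langle(I-P_J)a,d\rangle\|_p\le K\sum_{i<J}2^{i/2}\delta_i^{(\ell-2)/2}\le KN^{\rho_\ell(s)+4\ell\eta}.$$

Let $\bar\rho$ be the bound claimed in (1) or (2). Take an $N^{-3}$-net of $F$ with at most $N^3$ points. There are $N$ initial segments of the block. Apply Markov's inequality with $p\eta\ge5$, and then the Borel–Cantelli lemma. W.p.1, for all large $N$, all the segment sums at all the net points are $O(N^{\bar\rho+5\ell\eta})$.

Since $\sum_{k\le2N}|d_k|=O(N)$ w.p.1, the same estimate holds uniformly over $\beta\in F$.

Now let $\alpha\in A$ and $h\in C^\infty(\mathbb T)$. For large $N$, the set $F$ contains every $j\alpha$ with $|j|\le N^\eta$. The Fourier coefficients of $h$ are summable, and the sum of their moduli over $|j|>N^\eta$ is $O(1/N)$. Summing over harmonics and over blocks proves (4.1) with $\rho=\bar\rho+5\ell\eta$. Finally, $\eta$ was arbitrary.

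*Proof of (3).* Suppose that (4.1) holds with some $\rho<1/2$. The random closed sets

$$\Gamma_m=\{\beta:|\Delta_n(\beta)|\le mn^\rho\text{ for all }n\}$$

increase with $m$ and cover $A$ w.p.1.

Fix a small $\eta>0$. By Joyce and Preiss (1995), a Borel set of packing dimension greater than $t$ contains a compact set of positive finite $t$-dimensional packing measure. Take $t=1-\eta/2$, and let $C\subset A$ be the support of this measure. Every nonempty relatively open subset of $C$ has upper box dimension greater than $1-\eta$.

By Baire's theorem, w.p.1 some $\Gamma_m$ contains a nonempty intersection of $C$ with a rational open arc. There are only countably many choices. So there are a deterministic intersection $F$ of this kind and a deterministic $m$ such that $\mathbf P(F\subset\Gamma_m)>0$. For this $F$, we have $\delta\ge n^{-\eta}$ for infinitely many $n$.

Some even cumulant $\kappa_{j_0}$ with $j_0\ge4$ is nonzero. Otherwise $\varepsilon_1-\varepsilon_2$ would be Gaussian, and so would $\varepsilon_1$, by Cramér's theorem. The $j_0$-th cumulant of $\delta^{-1/2}(\psi*\varepsilon)_k$ has modulus

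$$|\kappa_{j_0}|\,\delta^{-j_0/2}\sum_l\psi_l^{j_0}\ge|\kappa_{j_0}|\,\delta^{j_0/2},$$

while that of its Gaussian counterpart is zero. A cumulant is a polynomial in the moments, and these are bounded by (4.8). Therefore $\theta_j\ge c\delta^{j_0/2}$ for some $3\le j\le j_0$.

Lemma 4.3 with $N=4n$ and $D=mN^\rho$ gives, for infinitely many $n$,

$$\mathbf P(F\subset\Gamma_m)\le Kn^{j_0\eta}\bigl(n^{\eta-1}+n^{2\rho-1}\bigr).$$

For small $\eta$ the right side tends to zero, a contradiction. Together with (1), this proves (3).

*Proof of (4).* Put $u=1-s$, and suppose that (4.1) holds with $0\le\rho<\rho_\ell(s)$. Then $s>0$, and we can choose $t$ such that

$$t>\max\{1,(\ell-1)u\},\qquad2\rho t<1-(\ell-2)u. \tag{4.12}$$

Fix a small $\eta>0$. By Frostman's lemma (Mattila, 1995), there is a probability measure with compact support $C\subset A$ that gives each arc of length $y$ mass at most $Ky^{s-\eta}$. Also cover $A$ by increasing closed sets $C_m$ of upper box dimension less than $s+\eta$.

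Since $A$ is a group, w.p.1 the space $C^{\ell-1}$ is covered by the closed sets

$$\bigl\{(\alpha_1,\dots,\alpha_{\ell-1}):\ \alpha_1,\dots,\alpha_{\ell-1},\ \alpha_1+\cdots+\alpha_{\ell-1}\in\Gamma_m\cap C_m\bigr\}.$$

Apply Baire's theorem as before. We obtain a deterministic $m$ and nonempty relatively open sets $F_1,\dots,F_{\ell-1}\subset C$ such that

$$F=F_1\cup\cdots\cup F_{\ell-1}\cup(F_1+\cdots+F_{\ell-1})$$

satisfies $F\subset C_m$ and $\mathbf P(F\subset\Gamma_m)>0$.

Each $F_i$ has positive Frostman mass. Its $1/(4\ell n)$-neighborhood therefore has Lebesgue measure at least $cn^{-u-\eta}$. Together with $F\subset C_m$, this also gives

$$cn^{-u-\eta}\le\delta\le Kn^{-u+\eta}.$$

Restrict the following integral to the product of these neighborhoods and use (4.7):

$$\sum_l\psi_l^\ell=\int_{\mathbb T^{\ell-1}}\hat\psi(\beta_1)\cdots\hat\psi(\beta_{\ell-1})\,\hat\psi(\beta_1+\cdots+\beta_{\ell-1})\,d\beta\ge cn^{-(\ell-1)(u+\eta)}.$$

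The cumulants of $\varepsilon_1$ and $\gamma_1$ of order less than $\ell$ agree. Hence $\theta_\ell=|\kappa_\ell|\delta^{-\ell/2}\sum\psi_l^\ell$, and

$$\theta_\ell^{-2}\le Kn^{(\ell-2)u+3\ell\eta}.$$

Lemma 4.3 with $N=\lceil n^t\rceil$ and $D=mN^\rho$ gives, for large $n$,

$$\mathbf P(F\subset\Gamma_m)\le Kn^{4\ell\eta}\bigl(n^{(\ell-1)u-t}+n^{2\rho t+(\ell-2)u-1}\bigr).$$

By (4.12), the right side tends to zero if $\eta$ is small enough. This contradiction completes the proof. ∎

**Corollary 4.5.** *Assume (A1) and (A5), and let $A$ be nonempty and Borel. Then $\rho(A)<1/2$ if and only if $\dim_PA<1$. If $A$ is a subgroup with $\dim_HA=\dim_PA=s$, then $\rho(A)=\rho_\ell(s)$ in each of the following cases:*

1. *assumption (A6) holds;*
2. *$\mathbf E\varepsilon_1^3\ne0$ and $s\ge1/2$.*

*Proof.* Combine the parts of Theorem 4.4, noting that $\rho_3(s)=s/2$ for $s\ge1/2$. ∎

REMARK. Such subgroups exist for every $s\in(0,1)$. The numbers $\sum_{k\ge2}a_k/k!$ with integers $a_k=O(k^s)$ form a $\sigma$-compact group of Hausdorff dimension $s$ (Erdős and Volkmann, 1966). Its part with $|a_k|\le Mk^s$, $M\ge1$, is covered by $(3M)^k(k!)^s$ arcs of length $O(1/k!)$. So its packing dimension is also $s$.

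On these groups, under (A6), the exponent has three regimes when $\kappa_3=0\ne\kappa_4$:

$$\rho(A)=\begin{cases}0,&s\le1/2,\\[2pt] \dfrac{2s-1}{6(1-s)},&1/2\le s\le2/3,\\[6pt] s-1/2,&s\ge2/3.\end{cases}$$

REMARK. The badly approximable numbers, the usual choice for evenly spread designs, form a null Borel set of dimension one. By Corollary 3.4, one Brownian motion serves all of them. By Corollary 4.5, under (A5) none does so with an almost sure power saving.

We finish by returning to the estimators. For $x_k=k\alpha$, assumption (A3) holds with $\mu$ the Haar measure on the closure of the orbit. Call a model *smooth* if it satisfies (A2) and (A4), and the components of $\nabla_qf(\cdot,q)$, $q\in Q_{ad}$, form a bounded subset of $C^\infty(\mathbb T)$.

**Corollary 4.6.** *Assume (A1) and (A5). If $\rho>\rho(A)$, there is a coupling under which, w.p.1,*

$$q_n(\varepsilon)-q_n(\gamma)=O(n^{\rho-1})$$

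*simultaneously for all $\alpha\in A$ and all smooth models. If $0\le\rho<\rho(A)$, there is no such coupling.*

*Proof.* By Rosenthal's inequality and the net argument used above, $\sup_\beta|\sum_{k\le n}e(k\beta)z_k|=o(n)$ w.p.1 for $z=\varepsilon$ and for $z=\gamma$. So (2.1) holds for all $\alpha$ on a single event of probability one.

By the uniform boundedness principle, (4.1) is uniform on bounded subsets of $C^\infty(\mathbb T)$. The first assertion now follows from (2.2) with $z=\varepsilon$ and $\tilde z=\gamma$.

For the second, the linear models $f=qh$, $g=0$ recover (4.1) whenever $\int h^2d\mu>0$. All other $h$ vanish on the orbit. ∎

REMARK. The lower bound $\rho_\ell(s)$ needs no smoothness of the noise. Outside case (2) of Corollary 4.5, we have matched it only under (A6). In particular, for noise taking the values $\pm1$ and the groups above, we prove only that $\rho_4(s)\le\rho(A)\le s/2$.
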